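# A termination criterion and sharp depth bounds for the indirect MPC of affine hybrid systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The indirect approach to hybrid model predictive control finds the optimal discrete sequence by branch and bound. Tavassoli proved that this search ends if every jump costs at least $h_{min}>0$, and that its depth is then at most $J^*/h_{min}$, where $J^*$ is the optimal cost. Here both the hypothesis and the bound are improved for affine hybrid systems with equality guards, unconstrained flows, and quadratic costs with positive definite state and input weights. The subproblems are still assumed to be solved exactly.

If the running cost is positive and simultaneous jumps are allowed, the search ends from every initial state if and only if no infinite sequence of jumps takes zero time and has zero cost. For rational data this criterion is decidable, but not in elementary time. When it holds and the lower bounds are computed within the horizon, the depth is $O(J^*)$. Three further decidable conditions reduce it to $O(\sqrt{J^*})$, $O(\log J^*)$ and $O(1)$, and these orders are attained. If every cycle contains a guarded jump, the constant bound holds for generic guards and resets, even without jump costs. For controlled switching without resets and with $h_{min}>0$, the worst-case depth is either bounded or linear in $J^*$, and a definiteness test on the cycles tells which.

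## 1. Introduction

The state of a hybrid system evolves through continuous flows and discrete jumps. Model predictive control (MPC) of such a system must therefore choose a sequence of jumps together with a continuous input. In continuous time, a finite horizon does not limit the number of jumps, so there are infinitely many candidate sequences.

This difficulty has been handled in several ways. The direct approach discretizes time and solves a mixed integer program [2]. Caponigro, Ghezzi, Piccoli and Trélat penalize the jumps and let the penalty vanish [3]. Recent continuous-time formulations build the number of jumps into the prediction horizon [4, 5]. The closest work is that of Tavassoli [1], whose algorithm searches the infinite tree of all sequences. It returns an optimal sequence whenever it stops [1, Theorem 1]. If every jump costs at least $h_{min}>0$, it examines only sequences with at most $J^*/h_{min}$ jumps [1, Theorem 2]. The resulting iteration bound is exponential in $J^*$, which typically grows quadratically with the initial state, and it says nothing when some jump is free of cost. We know of no later sharpening of that theorem.

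In this work, the termination question is settled for the affine systems to which [1] gives most attention, under Assumption 1 below. The answer is expressed through *chains*, which are sequences of jumps with no flow between them. For positive running costs, Theorem 1 shows that an infinite chain of zero cost is the only obstacle to termination. When there is no such chain, and the lower bounds are computed within the horizon, Theorem 2 gives the following bounds for large $J^*$.

| Additional condition | Depth of the search |
|---|---|
| None | $O(J^*)$ |
| No infinite chain of any cost | $O(\sqrt{J^*})$ |
| The linear part has no infinite zero-cost chain of nonzero vectors | $O(\log J^*)$ |
| The linear part has no infinite chain of nonzero vectors, and the resets are invertible | $O(1)$ |

In the third case the number of iterations is polynomial in $J^*$. In the fourth, one iteration budget serves every state that the controller may meet. Theorem 3 determines when such a budget exists for controlled switching. Theorem 4 shows that no exact termination test can run in elementary time.

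Several ingredients are known. Lemma 1 is the usual analysis of best-first search [8, 1]. The relation between instantaneous jumps and Zeno behavior is studied in [6, 7], mainly by compactness arguments, whereas states and inputs are unbounded here. Lemma 2 adapts the tail estimate of MPC stability theory [9]. Related estimates are applied to near-optimal tree search in discrete time in [10]. Descending sequences of algebraic sets are used to decide termination of programs in [11, 12], and the idea of bounding their length through monotonicity of dimensions is taken from [13].

The rest of the paper is arranged as follows. Section 2 states the problem, and Section 3 describes the algorithm and the chains. The main results are proved in Section 4. Section 5 discusses the assumptions, Section 6 shows by examples that the bounds are attained, and Section 7 concludes.

*Notation*: The Euclidean norm, the cardinality of a set and the length of a sequence are all written $|\cdot|$. The integers from $i$ to $j$ form the set $[i..j]$. The letter $C$ denotes a positive constant which may change between occurrences. It never depends on the initial state or on the execution considered.

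## 2. Hybrid MPC Problem

### 2.1 Affine hybrid systems

Let $Q$ be a finite set of modes, and let $\Theta$ be a finite nonempty set of transitions $\theta:q\to q'$. Two modes may be joined by several transitions, corresponding to different discrete inputs. The vector fields, guard functions and resets are

$$f_q(x,u)=A_qx+B_qu+B^c_q,\qquad g_\theta(x)=M_\theta x+M^c_\theta,\qquad R_\theta(x)=L_\theta x+L^c_\theta, \tag{1}$$

with $x\in\mathbb R^{n_x}$. As in the subproblems of [1], the jump $\theta$ can be made where $g_\theta(x)=0$. For a controlled jump, $g_\theta\equiv0$.

A *path* is a sequence of consecutive transitions. A *cycle* is a nonempty closed path which repeats no mode except at its ends. Let $n_a$ be the largest number of transitions leaving a mode. The number of paths with at most $m$ jumps which start at the initial mode is denoted by $\mathcal N(m)$. Thus $\mathcal N(m)\le\sum_{i=0}^m n_a^i$.

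### 2.2 Executions

Fix a horizon $T>0$ and an initial state $(q_{ic},x_{ic})$.

**Definition 1.** Let $w=\theta_1\cdots\theta_n$ be a path with $\theta_i:q_{i-1}\to q_i$ and $q_0=q_{ic}$. An *execution along $w$* consists of times $0=t_0\le t_1\le\dots\le t_{n+1}$, a square integrable input $u$, and a state trajectory. On $[t_i,t_{i+1}]$ the state follows $\dot x=f_{q_i}(x,u)$ from $x_i^+$ to $x_{i+1}^-$, where

$$x_0^+=x_{ic},\qquad g_{\theta_i}(x_i^-)=0,\qquad x_i^+=R_{\theta_i}(x_i^-),\qquad i\in[1..n].$$

The execution is *complete* if $t_{n+1}=T$. It is *partial* if $t_{n+1}=t_n\le T$.

Jump times may coincide, as in [6, 7]. The strictly increasing times of [1] are discussed in Subsection 5.2.

### 2.3 Problem statement

The running, jump and terminal costs are

$$\begin{aligned}
l_q(x,u)&=\tfrac12\big[(x-\bar x_q)^TW^x_q(x-\bar x_q)+(u-\bar u_q)^TW^u_q(u-\bar u_q)+W^c_q\big],\\
h_\theta(x)&=W^j_\theta+(x-\bar x_q)^TW^{jx}_\theta(x-\bar x_q),\qquad \theta:q\to q',\\
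h^e_q(x)&=\tfrac12(x-\bar x_q)^TW^e_q(x-\bar x_q).
\end{aligned}\tag{2}$$

For an execution, put

$$J_m=\sum_{i=0}^n\int_{t_i}^{t_{i+1}}l_{q_i}(x,u)\,dt+\sum_{i=1}^nh_{\theta_i}(x_i^-),\qquad J=J_m+h^e_{q_n}(x_{n+1}^-). \tag{3}$$

**Problem 1.** Minimize $J$ over the complete executions along all paths. The infimum is denoted by $J^*$.

The following assumption is in force everywhere except in Section 5.

**Assumption 1.** The matrices $W^x_q$ and $W^u_q$ are positive definite. The matrices $W^{jx}_\theta$ and $W^e_q$ are positive semidefinite, and $W^c_q,W^j_\theta\ge0$. States and inputs are unconstrained during flows.

Let $\beta$ be the largest of the numbers $|B^c_q|$, $|\bar x_q|$, $|\bar u_q|$ and $(W^c_q)^{1/2}$. Positive definiteness gives a constant $\mu>0$ such that

$$|f_q(x,u)|^2\le\mu\big(\beta^2+l_q(x,u)\big). \tag{4}$$

Moreover, an execution which is at a state $x$ at some time in $[0,T]$ can be completed with $u=0$ and no further jump. By Gronwall's inequality, the added cost, including the terminal cost, is at most

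$$\gamma\,(\beta^2+|x|^2) \tag{5}$$

for a constant $\gamma>0$. In particular, $J^*$ is finite. The constants $\mu$ and $\gamma$ depend only on $T$ and the matrices $A_q,B_q,W^x_q,W^u_q,W^e_q$.

## 3. Hybrid MPC Algorithm

### 3.1 Calculating the optimal path

For a path $w$ from $q_{ic}$, let $J_a(w)$ be the infimum of $J$ over the complete executions along $w$. Let $J_b(w)$ be the infimum of $J_m$ over the partial executions along $w$. The infimum of the empty set is $\infty$. Truncating an execution cannot increase its cost, so

$$J_b(w)\le J_b(ww')\le J_a(ww'). \tag{6}$$

A finite value $J_a(w)$ is attained. Indeed, a minimizing sequence has a subsequence whose jump times converge and whose inputs converge weakly in $L^2$. By variation of constants, the states $x_i^\pm$ converge, and the trajectories converge boundedly away from the jump times. The guard equations pass to the limit, and the cost is lower semicontinuous.

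The values $J_a$ and $J_b$ correspond to the subroutines JPMPa and JPMPb of [1]. As in the proofs of that paper, they are assumed to be computed exactly. The constraint $t_n\le T$ in $J_b$ is absent from [1], and adding it can only raise the lower bounds. The search itself is that of [1].

**Algorithm 1.** A node $(0,w)$ has the key $J_b(w)$, and a node $(1,w)$ has the key $J_a(w)$.

1. Let $\mathcal S$ contain only $(0,\emptyset)$, where $\emptyset$ is the empty path.
2. Select a node $(\nu,w)\in\mathcal S$ with the least key, breaking ties arbitrarily.
3. If $\nu=1$, return an optimal complete execution along $w$ and stop.
4. Otherwise *expand* $w$: replace $(0,w)$ by $(1,w)$ and by all nodes $(0,w\theta)$ for which $w\theta$ is a path. Go to step 2.

Each expansion counts as one iteration. The *depth* of the search is

$$m^*=\sup\{|w| : J_b(w)\le J^*\}.$$

The hypothesis $h_\theta\ge h_{min}>0$ of [1] gives $m^*\le J^*/h_{min}$.

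### 3.2 Calculating the chains

**Definition 2.** A *chain* is a finite or infinite path $\theta_1\theta_2\cdots$, starting at any mode, together with points $y_0,y_1,\dots$ such that

$$g_{\theta_i}(y_{i-1})=0,\qquad y_i=R_{\theta_i}(y_{i-1}).$$

It is *free* if $h_{\theta_i}(y_{i-1})=0$ for every $i$. A *linear chain* satisfies instead

$$M_{\theta_i}y_{i-1}=0,\qquad y_i=L_{\theta_i}y_{i-1},$$

and it is *free* if $W^{jx}_{\theta_i}y_{i-1}=0$ for every $i$.

Four conditions will be used. None of them involves the vector fields.

- **(C1)** There is no infinite free chain.
- **(C2)** There is no infinite chain.
- **(C3)** There is no infinite free linear chain with all $y_i\neq0$.
- **(C4)** There is no infinite linear chain with all $y_i\ne0$.

The hypothesis of [1] excludes free chains of length one, so it is a special case of (C1). The next result reduces each condition to a finite test.

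**Proposition 1.** *Put $k_0=0$, $k_{i+1}=k_i+|Q|\,n_a^{k_i}$ and $k=k_{n_x+1}$.*

1. *(C1) holds if and only if there is no free chain of length $k$. (C2) holds if and only if there is no chain of length $k$.*
2. *(C3) holds if and only if $y_k=0$ in every free linear chain of length $k$. (C4) holds if and only if $y_k=0$ in every linear chain of length $k$.*

*In particular, all four conditions are decidable for rational data.*

*Proof.* Fix one of the four kinds of chains. A step $\theta:q\to q'$ requires the point to lie in an affine subspace $G_\theta$, possibly empty, and then applies an affine map. For free chains this holds because the zero set of $h_\theta$ is affine or empty. For $Y\subseteq Q\times\mathbb R^{n_x}$, let $\Psi_\theta(Y)$ be the set of results of this step from states in $Y$. The end states of the chains of length $j$ form the set $Y_j$, where

$$Y_0=Q\times\mathbb R^{n_x},\qquad Y_{j+1}=\bigcup_\theta\Psi_\theta(Y_j)\subseteq Y_j .$$

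Call $\{q\}\times V$ a *flat* if $V$ is a nonempty affine subspace. The set $Y_j$ is a union of at most $|Q|n_a^j$ flats, since each path contributes at most one. A flat contained in a finite union of flats lies in one of them. Hence $Y_j$ has at most $|Q|n_a^j$ maximal flats, which we call its *components*. Every component $P$ of $Y_{j+1}$ equals $\Psi_\theta(P')$ for some $\theta$ and some component $P'$ of $Y_j$, and $\dim P\le\dim P'$.

A component of $Y_j$ is *lost* if it is not contained in $Y_{j+1}$. Let $d_j$ be the largest dimension of a lost component, with $d_j=-1$ if there is none. If $P'\subseteq Y_{j+1}$, then $\Psi_\theta(P')\subseteq Y_{j+2}$. So each lost component of $Y_{j+1}$ comes from a lost component of $Y_j$, and $d_{j+1}\le d_j$.

Suppose that $d_j=r\ge0$. An $r$-dimensional component $P$ of $Y_{j+1}$ lies in a component $P'$ of $Y_j$. If $P'\ne P$, then $\dim P'>r$, so $P'$ is not lost. This contradicts the maximality of $P$. Thus the $r$-dimensional components of $Y_{j+1}$ are among those of $Y_j$, and at least one of the latter is lost. Starting from the index $j$, the value $r$ can therefore be taken at most $|Q|n_a^j$ times. Induction gives $d_{k_i}\le n_x-i$ for $i\in[0..n_x+1]$. Hence $Y_{k+1}=Y_k$.

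Now let $Y_k\neq\emptyset$, and let $r$ be the largest dimension of its components. Each $r$-dimensional component is $\Psi_\theta(P')$ for a component $P'$ of $Y_k$. Comparing dimensions shows that $\dim P'=r$, that the step $\theta$ is allowed on all of $P'$, and that it is injective there. Going backwards through these finitely many components, some component repeats. This gives a closed path which can be followed forever from every point of that component.

For linear chains, the components are linear subspaces. If $Y_k$ contains a nonzero vector, then $r\ge1$, and injectivity gives an infinite chain of nonzero vectors. This proves that each condition implies its finite test. The converses follow by truncating an infinite chain. Finally, each test involves only finitely many systems of linear equations. ∎

In practice one computes the sets $Y_j$ and stops at the first repetition. In what follows, $k$ may be replaced by any smaller positive integer for which the relevant tests succeed.

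## 4. Correctness and finiteness of the algorithm

Three lemmas are needed first.

**Lemma 1.** *If $m^*<\infty$, Algorithm 1 stops after at most $\mathcal N(m^*)$ iterations. Whenever it stops, its output solves Problem 1, and every path with $J_b(w)<J^*$ has been expanded.*

*Proof.* Let $w$ be any path from $q_{ic}$. If $w$ has been expanded, then $(1,w)\in\mathcal S$. Otherwise $(0,w')\in\mathcal S$, where $w'$ is the shortest unexpanded prefix of $w$. By (6), the least key is at most $J_a(w)$ in both cases. Hence it is always at most $J^*$.

Consequently, only paths with $J_b(w)\le J^*$ are expanded, each at most once, and a returned path has $J_a(w)=J^*$. If a path with $J_b(w)<J^*$ is unexpanded, then $\mathcal S$ contains a key smaller than $J^*$, so no node with $\nu=1$ can be selected. ∎

Consider an execution which ends at its last jump and has $pk$ jumps. Divide it into $p$ *windows*, each consisting of $k$ consecutive jumps and the flows which precede them. Window $j$ leads from $\xi_{j-1}$ to $\xi_j$, where $\xi_j=x_{jk}^+$. Denote its duration by $\tau_j$, its running cost by $F_j$ and its total jump cost by $H_j$. Let $D_j$ be the integral of $|\dot x|$ over its flows. By (4) and the Cauchy–Schwarz inequality,

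$$D_j^2\le\mu\tau_j(\beta^2\tau_j+F_j). \tag{7}$$

The cost incurred after window $j$ is denoted by $s_j$. Thus $s_0=J_m$, $s_p=0$ and $s_{j-1}-s_j=F_j+H_j$.

**Lemma 2.** *If the execution is partial and $J_m\le J^*+\eta$, then*

$$s_j\le\eta+\gamma(\beta^2+|\xi_j|^2),\qquad j\in[0..p].$$

*Proof.* Keep the first $j$ windows and complete the execution as in (5). This is possible because $t_{jk}\le T$. It gives $J^*\le J_m-s_j+\gamma(\beta^2+|\xi_j|^2)$. ∎

So the cost still available along an examined path is controlled by the current state, however large $J^*$ is.

**Lemma 3.** *There is a constant $C$ such that the following statements hold for every window.*

1. *Under (C1), $1\le C(D_j^2+H_j)$.*
2. *Under (C2), $1\le CD_j$.*
3. *Under (C3), $|\xi_j|^2\le C(1+D_j^2+H_j)$.*
4. *Under (C4), if all $L_\theta$ are invertible, $|\xi_{j-1}|^2\le C(1+D_j^2)$.*

*The constant does not depend on the duration of the execution. In statements 2 and 4 it can be chosen independently of the jump costs.*

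*Proof.* Renumber the jumps of the window as $\theta_1,\dots,\theta_k$. There are finitely many such paths, so it suffices to find a constant for each one. Write $h_\theta=|\kappa_\theta|^2$, where

$$\kappa_\theta(x)=\big((W^j_\theta)^{1/2},\ (W^{jx}_\theta)^{1/2}(x-\bar x_q)\big).$$

For $y\in\mathbb R^{n_x}$, put $y_0=y$ and $y_i=R_{\theta_i}(y_{i-1})$. Define the affine maps

$$\Gamma(y)=\big(g_{\theta_i}(y_{i-1})\big)_{i=1}^k,\qquad \hat\Gamma(y)=\big(g_{\theta_i}(y_{i-1}),\,\kappa_{\theta_i}(y_{i-1})\big)_{i=1}^k. \tag{8}$$

Their zeros are, respectively, the starting points of the chains and the free chains along this path. Let $\Gamma^0$ and $\hat\Gamma^0$ be their linear parts. The kernels of these consist of the starting points of the linear chains and the free linear chains.

Take $y=\xi_{j-1}$, and let $\Lambda=\max\{1,\max_\theta\|L_\theta\|\}$. Each flow increases the distance between the actual state and the points $y_i$ by at most its length. Each reset multiplies this distance by at most $\Lambda$. Hence the state before the $i$th jump is within $\Lambda^kD_j$ of $y_{i-1}$, and $|\xi_j-y_k|\le\Lambda^kD_j$. Since the actual states satisfy the guards,

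$$|\Gamma(\xi_{j-1})|\le CD_j,\qquad |\hat\Gamma(\xi_{j-1})|^2\le C(D_j^2+H_j). \tag{9}$$

Under (C1), Proposition 1 shows that $\hat\Gamma$ has no zero. Its range is a closed affine subspace, so it has a positive distance from the origin. With (9), this proves statement 1. The same argument for $\Gamma$ proves statement 2.

Put $L=L_{\theta_k}\cdots L_{\theta_1}$. Under (C3), Proposition 1 gives $\ker\hat\Gamma^0\subseteq\ker L$. Hence $L=X\hat\Gamma^0$ for some matrix $X$, and

$$|\xi_j|\le|L\xi_{j-1}|+C(1+D_j)\le C\big(1+|\hat\Gamma(\xi_{j-1})|+D_j\big).$$

With (9), this proves statement 3. Under the hypotheses of statement 4, $\ker\Gamma^0\subseteq\ker L=\{0\}$. Therefore $|\xi_{j-1}|\le C(1+|\Gamma(\xi_{j-1})|)$, and (9) completes the proof. ∎

### 4.1 The termination criterion

**Theorem 1.** *Let Assumption 1 hold, and let $W^c_q>0$ for every $q$. Algorithm 1 stops from every initial state $(q_{ic},x_{ic})$ if and only if (C1) holds. In that case its output solves Problem 1. The same is true if the constraint $t_n\le T$ is removed from $J_b$, as in [1].*

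*Proof.* Inequality (6) and Lemma 1 hold with or without the constraint. Put $l_{min}=\frac12\min_qW^c_q$.

Suppose that an infinite free chain exists, and take its starting point as the initial state. All its jumps can be made at time zero, so every prefix has $J_b=0$. On the other hand, $J^*\ge Tl_{min}>0$. By Lemma 1, the algorithm cannot stop before it has expanded all these infinitely many prefixes.

Conversely, assume (C1), and let $J_b(w)\le J^*$. Put $p=\lfloor|w|/k\rfloor$. By (6), the prefix of $w$ with $pk$ jumps has an execution with $J_m\le J^*+1$. Its duration is at most $T'=(J^*+1)/l_{min}$. Summing statement 1 of Lemma 3 over the windows and using (7) gives

$$p\le C\big[\mu T'(\beta^2T'+J^*+1)+J^*+1\big].$$

Thus $m^*<\infty$, and Lemma 1 applies. ∎

### 4.2 The number of iterations

The next result does not require $W^c_q>0$.

**Theorem 2.** *Let Assumption 1 and (C1) hold. Algorithm 1 solves Problem 1 in at most $\mathcal N(m^*)$ iterations, and the following bounds hold with $C$ independent of the initial state.*

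- *(a) In all cases, $m^*\le C(1+J^*)$.*
- *(b) Under (C2), $m^*\le C\sqrt{1+J^*}$.*
- *(c) Under (C3), $m^*\le C\ln(2+J^*)$. Hence the number of iterations is bounded by a polynomial in $J^*$.*
- *(d) Under (C4), if all $L_\theta$ are invertible, $m^*\le C$. If (C2) also holds, this constant can be chosen independently of the weights $W^j_\theta$ and $W^{jx}_\theta$.*

*Proof.* Let $J_b(w)\le J^*$ and $p=\lfloor|w|/k\rfloor$. Choose a partial execution along the first $pk$ jumps of $w$ with $s_0=J_m\le J^*+1$. Since $|w|<(p+1)k$, it suffices to bound $p$. The claim about iterations then follows from Lemma 1.

(a) Sum statement 1 of Lemma 3 over the windows after the $j$th. By (7) and $\sum_i\tau_i\le T$,

$$p-j\le C\sum_{i>j}(D_i^2+H_i)\le C(1+s_j). \tag{10}$$

The case $j=0$ is the claim.

(b) Statement 2 of Lemma 3, together with (7) and the Cauchy–Schwarz inequality, gives

$$p-j\le C\sum_{i>j}D_i\le C\sqrt{\mu T(\beta^2T+s_j)}. \tag{11}$$

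Again take $j=0$.

(c) Combine Lemma 2, statement 3 of Lemma 3 and (7). For some constant $C_1\geq1$,

$$s_j\le C_1(1+F_j+H_j)=C_1(1+s_{j-1}-s_j).$$

With $\vartheta=C_1/(1+C_1)$, this reads $s_j-C_1\le\vartheta(s_{j-1}-C_1)$. Hence $s_j\le C_1+\vartheta^j(J^*+1)$. Put $j_0=\lceil(1+C_1)\ln(1+J^*)\rceil$. If $p>j_0$, then $s_{j_0}\le C_1+1$, and (10) gives $p\le j_0+C$.

(d) Put $X_j=1+|\xi_{j-1}|^2$. Lemma 2 gives $F_j\le s_{j-1}\le CX_j$, so $D_j^2\le C\tau_jX_j$ by (7). Statement 4 of Lemma 3 now gives a constant $C_2$ with

$$X_j\le C_2(1+\tau_jX_j).$$

Every window with $X_j\ge2C_2$ therefore lasts at least $1/(2C_2)$, and there are at most $2C_2T$ such windows. If there is no other window, the proof is finished. Otherwise let $j$ be the first index with $X_j<2C_2$. Then $j-1\le2C_2T$ and $s_{j-1}\le C$. By (10), $p-(j-1)\le C$.

Under (C2), the last step can use (11) in place of (10). Then none of the constants involves the jump costs. ∎

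Part (c) improves the bound of [1] even under that paper's hypothesis. If $W^j_\theta>0$ and $W^{jx}_\theta$ is positive definite for every $\theta$, then (C1) and (C3) hold, and the exponential dependence on $J^*$ becomes polynomial. Part (d) is the generic case in the following sense.

**Corollary 1.** *Let Assumption 1 hold. Fix the transition graph and a set of guarded transitions which meets every cycle. Give each guarded transition one scalar guard equation, and let the other transitions be controlled. Suppose that the coefficients of the guards and resets lie outside a certain proper algebraic subset, which depends only on $n_x$, the graph and the guarded set. Then Algorithm 1 solves Problem 1 within a number of iterations which is bounded independently of the initial state and of the jump costs. The jump costs may all be zero.*

*Proof.* Any $|Q|$ consecutive jumps contain a cycle. So a path of length $(n_x+1)|Q|$ contains at least $n_x+1$ guarded jumps. Choose $n_x+1$ of them, and form the corresponding components of the map $\Gamma$ in (8) for this path. Their constant and linear coefficients form a square matrix of order $n_x+1$.

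If this matrix is nonsingular, then $\Gamma$ has no zero and $\Gamma^0$ is injective. If this is so for all paths of that length, (C2) and (C4) hold. The determinants of these matrices and of the $L_\theta$ are finitely many polynomials in the coefficients. By Theorem 2(d), it remains to show that none vanishes identically.

Take $L_\theta=\operatorname{diag}(2,3,\dots,n_x+1)$ and $L^c_\theta=0$ for every $\theta$. Take $g_\theta(x)=1+x_1+\dots+x_{n_x}$ for every guarded $\theta$. The rows of each matrix are then $(1^r,2^r,\dots,(n_x+1)^r)$ for $n_x+1$ distinct exponents $r\ge0$. A linear dependence would give a nonzero polynomial with at most $n_x+1$ terms and $n_x+1$ positive roots. Descartes' rule of signs excludes this. ∎

Systems with a special structure, such as identity resets, may belong to the exceptional set. They can be tested by Proposition 1.

### 4.3 Controlled switching

Suppose now that all jumps are controlled and leave the continuous state unchanged. Then (C4) fails as soon as the graph has a cycle. Nevertheless, a constant bound can hold.

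**Theorem 3.** *Let Assumption 1 hold, with $g_\theta\equiv0$ and $R_\theta(x)=x$ for every $\theta$.*

*(a) Suppose that the sum of the matrices $W^{jx}_\theta$ along each cycle is positive definite. Then there are constants $n_0$ and $\rho$, independent of $\beta$ and of the numbers $W^j_\theta\ge0$, such that $m^*<n_0$ whenever $|x_{ic}|>\rho\beta$. If also $W^j_\theta\ge h_{min}>0$ for every $\theta$, then for all initial states*

$$m^*\le\max\{n_0,\ \gamma(1+\rho^2)\beta^2/h_{min}\}. \tag{12}$$

*(b) Suppose that the sum is singular along some cycle. Then there are $c>0$ and initial states with arbitrarily large $J^*$ from which Algorithm 1 cannot stop before expanding a path with $\lfloor cJ^*\rfloor$ jumps.*

*Proof.* (a) The idea is to compare two rates. Along an examined path with $n$ jumps, the state must decay exponentially in $n$. However, an optimal response with $n$ fixed jump times cannot decay faster than $\exp(-C\sqrt n)$.

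Use windows of length $k=|Q|$. Suppose that $m^*\ge n=pk$, where $p\ge1$ will be fixed at the end. For every $\eta>0$ there is a partial execution with $n$ jumps and $J_m\le J^*+\eta$. Put $\delta^2=\beta^2+\eta$. In this proof, the constants do not depend on $p$, $\eta$, $\beta$ or $W^j_\theta$.

*Step 1: the state decays exponentially.* Each window contains a cycle, and the states at its jumps are within $D_j$ of $\xi_j$. For each jump $\theta$ of that cycle,

$$|(W^{jx}_\theta)^{1/2}\xi_j|\le\sqrt{H_j}+C(D_j+\beta).$$

Squaring, summing over the cycle and using (7), we obtain

$$|\xi_j|^2\le C(\beta^2+s_{j-1}-s_j). \tag{13}$$

With Lemma 2, this gives $s_j\le C_1(\delta^2+s_{j-1}-s_j)$ for some $C_1\ge1$. As in Theorem 2(c), it follows that $s_j\le\vartheta^js_0+C_1\delta^2$, where $\vartheta=C_1/(1+C_1)$. Also $s_0\le C(\delta^2+|x_{ic}|^2)$ by Lemma 2. Applying (13) with $j=p$ yields

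$$|\xi_p|\le C\big(\vartheta^{p/2}|x_{ic}|+\delta\big). \tag{14}$$

*Step 2: the input is replaced by an optimal one.* Freeze the path and the jump times. Since there are no guards, every input $v\in L^2(0,t_n)$ defines a partial execution, with state $x_v$. The functional

$$\Phi(v)=J_m(v)+\gamma|x_v(t_n)|^2$$

is quadratic, convex and coercive. Let $u^*$ be its minimizer and $x^*$ the corresponding state. By (5), $\Phi(u^*)\ge J^*-\gamma\beta^2$. The original input $u$ satisfies $\Phi(u)\le J^*+\eta+\gamma|\xi_p|^2$.

The difference $\Phi(u)-\Phi(u^*)$ equals the purely quadratic part of $\Phi$ evaluated at $u-u^*$. Hence it is at least $\gamma|\xi_p-x^*(t_n)|^2$. These three inequalities give

$$|x^*(t_n)|\le2|\xi_p|+C\delta. \tag{15}$$

*Step 3: the optimal response decays slowly.* Stationarity of $\Phi$ gives $u^*=\bar u_q-(W^u_q)^{-1}B_q^T\lambda$ in mode $q$, where the costate satisfies

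$$\dot\lambda=-A_q^T\lambda-W^x_q(x^*-\bar x_q),\qquad \lambda_i^-=\lambda_i^++2W^{jx}_{\theta_i}\big(x^*(t_i)-\bar x_{q_{i-1}}\big),\qquad \lambda_n^+=2\gamma x^*(t_n).$$

Consider $\zeta=|x^*|+|\lambda|/\sqrt n+\beta$, a scaling familiar from Sturm–Liouville theory. During flows, $|\dot\zeta|\le C\sqrt n\,\zeta$ almost everywhere. At each jump, $\zeta_i^-\le(1+C/\sqrt n)\zeta_i^+$. There are $n$ jumps, and the flows last at most $T$. Going backwards to time zero therefore gives

$$|x_{ic}|\le\exp(C\sqrt n)\,\big(|x^*(t_n)|+\beta\big). \tag{16}$$

Together, (14), (15) and (16) give a constant $C_3$ such that

$$|x_{ic}|\le\exp(C_3\sqrt p)\,\big(\vartheta^{p/2}|x_{ic}|+\delta\big).$$

Fix $p$ so large that $\exp(C_3\sqrt p)\,\vartheta^{p/2}\le\frac12$. Put $n_0=pk$ and $\rho=2\exp(C_3\sqrt p)$. Letting $\eta\to0$ shows that $m^*\ge n_0$ implies $|x_{ic}|\le\rho\beta$. In that case $J^*\le\gamma(1+\rho^2)\beta^2$ by (5). The bound $m^*\le J^*/h_{min}$ then gives (12).

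(b) Let $y\ne0$ be a null vector of the singular sum. By semidefiniteness, $W^{jx}_\theta y=0$ for each $\theta$ on the cycle. Take $q_{ic}$ on the cycle and $x_{ic}=ry$. Then $h_\theta(x_{ic})=h_\theta(0)$ for these jumps.

Put $c=1/(1+\max_\theta h_\theta(0))$. If $J^*>0$, making $\lfloor cJ^*\rfloor$ jumps around the cycle at time zero costs less than $J^*$. By Lemma 1, this path must be expanded.

It remains to show that $J^*\to\infty$ as $r\to\infty$. Every complete execution satisfies $|x_{ic}|\le|x(t)|+\int_0^T|\dot x|$ for all $t$. Square this inequality and integrate over $[0,T]$. Using (4) and $|x|^2\le C(\beta^2+l_q)$, we obtain $|x_{ic}|^2\le C(\beta^2+J)$, as required. ∎

For $h_{min}>0$ there is thus no intermediate behavior: either the depth is uniformly bounded, or the linear order of [1] is attained. For regulation of a linear system to the origin, $\beta=0$. Part (a) then gives one bound for all $x_{ic}\ne0$, even if the jump costs vanish at the target.

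### 4.4 Complexity of the criterion

The number $k$ in Proposition 1 can be a tower of exponentials whose height grows with $n_x$. The following theorem, proved in Appendix A, shows that such growth is unavoidable in the worst case. Put $N_0=1$ and $N_{i+1}=2^{N_i}$. A running time is *elementary* if it is bounded by a tower of exponentials of fixed height in the input length.

**Theorem 4.** *Consider systems with rational data which satisfy Assumption 1, with $W^c_q>0$ and zero jump costs.*

*(a) For every $i\ge1$ there is such a system with $n_x=2i+3$, $O(i)$ modes and coefficients in $\{0,\pm1,2\}$, on which Algorithm 1 stops from every initial state but needs more than $N_i$ iterations from a state with $J^*=1$.*

*(b) Whether Algorithm 1 stops from every initial state is decidable, but not in elementary time.*

## 5. Remarks on Extending the Results

### 5.1 Nonlinear flows and constraints

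The proofs of Theorem 2(a) and (b) use the flows only through (4). They remain valid for nonlinear vector fields and nonnegative running costs which satisfy that inequality. They also allow restrictions on executions which are preserved by truncation, such as domains, input bounds or priority of jumps, provided that $J^*<\infty$. Parts (c) and (d) remain valid if, in addition, every partial execution can be completed at a cost bounded as in (5).

### 5.2 Strictly increasing jump times

The upper bounds on $m^*$ are proved by truncating executions, appending a flow and changing the input. These operations create no simultaneous jumps. The upper bounds therefore also hold under the convention $t_0<t_1<\dots<t_n$ of [1], although $J_a(w)$ need not then be attained. The necessity part of Theorem 1, Theorem 3(b) and Theorem 4 use simultaneous jumps, and they are not claimed under that convention.

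### 5.3 Semidefinite state weights

The definiteness of $W^x_q$ cannot simply be dropped from Theorem 1. Take two modes with $\dot x_1=x_2$ and $\dot x_1=-x_2$, and with $\dot x_2=0$ in both. The jump from the first mode to the second has the guard $x_1=1$, and the jump back has the guard $x_1=0$. Both jumps preserve $x_1$ and double $x_2$. There is no chain of length two.

Let $l_q=1+u^2$, let the other costs be zero, and let $T=3$. From the first mode and $x_{ic}=(0,1)$, jumps can be made at the times $1,\frac32,\frac74,\dots$ with $u=0$. Hence $J_b(w)<2<3=J^*$ for every path, and the algorithm does not stop.

## 6. Case Studies

The following examples show that the orders in Theorem 2(a)–(c) are attained. In each of them, $T=1$, $l_q=1+|x|^2+u^2$, and the terminal cost is zero. Every transition is present in two copies, so there are $2^n$ paths with $n$ jumps. By Lemma 1, the algorithm needs at least $2^n$ iterations if these paths have $J_b<J^*$.

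### 6.1 A constant switching cost

Take one mode with scalar state and $\dot x=0$, and a controlled jump with identity reset and $h_\theta=1$. Condition (C1) holds. For $x_{ic}=r$ we have $J^*=1+r^2$ and $J_b(w)=|w|$. All paths with fewer than $J^*$ jumps are expanded, which attains the order in part (a).

### 6.2 A thermostat without jump costs

Take two modes, both with $\dot x_1=u$ and $\dot x_2=0$. The guards are those of Subsection 5.3, the resets are identities, and $h_\theta=0$. The termination theorem of [1] does not apply. However, (C2) holds because the two guards are disjoint.

From the first mode and $x_{ic}=(0,r)$, we have $J^*=1+r^2$. Moving between the guards at speed $2n$ produces $n$ jumps in time $\frac12$. The cost is at most $1+r^2/2+2n^2$, which is less than $J^*$ for $n<r/2$. This attains the order in part (b). If the coordinate $x_2$ is removed, (C4) also holds, and the number of iterations is bounded for all initial states.

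### 6.3 A contracting reset

Take one mode with scalar state and $\dot x=0$, and a controlled jump with $R_\theta(x)=x/2$ and $h_\theta(x)=1+x^2/4$. Conditions (C1) and (C3) hold. For $x_{ic}=r$ and $|w|=n$, it is optimal to make all jumps at time zero. Hence

$$J_b(w)=n+\tfrac13r^2(1-4^{-n}),\qquad J_a(w)=J_b(w)+1+r^24^{-n}.$$

Increasing $n$ by one changes $J_a$ by $1-\frac12r^24^{-n}$. The optimal paths therefore have $\log_2r+O(1)$ jumps, and they satisfy $J_b<J^*$. Since $J^*$ is of order $r^2$, this attains the order in part (c). The example also shows that (C4) cannot be replaced by (C3) in part (d).

## 7. Conclusion

For affine hybrid systems satisfying Assumption 1, the indirect MPC algorithm does not need a positive cost on every jump. With positive running costs and simultaneous jumps allowed, it terminates from all initial states exactly when there is no infinite free chain. With lower bounds computed within the horizon, further decidable conditions reduce its depth from linear in the optimal cost to a square root, a logarithm or a constant. These results count exact solutions of the subproblems, and their constants may be large. Solving the subproblems with a guarantee of global optimality, and finding an exact criterion in the presence of flow constraints, are left open.

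## Appendix A: Proof of Theorem 4

Take $f_q=0$, $l_q=1+|x|^2+u^2$, $T=1$, and zero jump and terminal costs. Then every chain is free. The system is described as a program whose locations are the modes and whose variables are the state coordinates. A transition may test one linear equation, and then makes an affine assignment. A chain is a run of the program, started at any location with any real values of the variables.

We construct programs $P_i$, each with an entry and an exit, in the variables $a_0,\dots,a_i$ and $b_1,\dots,b_i$. They have two properties.

1. Every run inside $P_i$ is finite, whatever its starting location and values.
2. For any values at the entry, the possible values of $a_i$ at the exit are exactly $[0..N_i-1]$.

The program $P_0$ assigns $a_0:=0$. The program $P_{i+1}$ assigns $a_{i+1}:=0$ and $b_{i+1}:=0$, and then performs one or more rounds of the following form.

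- Run $P_i$, and then test $a_i=b_{i+1}$.
- Assign $b_{i+1}:=b_{i+1}+1$.
- Choose either $a_{i+1}:=2a_{i+1}$ or $a_{i+1}:=2a_{i+1}+1$.
- Choose either to exit or to begin another round.

Assume that $P_i$ has both properties. A round started from its beginning can pass the test exactly when $b_{i+1}\in[0..N_i-1]$. Each round is finite, and each completed round increases $b_{i+1}$ by one. So $P_{i+1}$ has property 1. From its entry, it can complete any number of rounds between $1$ and $N_i$, appending one freely chosen binary digit to $a_{i+1}$ in each round. So it has property 2. Since $P_{i+1}$ contains only one copy of $P_i$, it has $O(i+1)$ locations.

(a) The system $P_{i+1}$ has $2i+3$ variables, and it satisfies (C1) by property 1. By Theorem 1, the algorithm stops from every initial state. Start at the entry with $x_{ic}=0$. Then $J^*=1$, while a run with $N_i$ rounds gives a path with at least $N_i$ jumps and $J_b=0$. By Lemma 1, all its prefixes are expanded.

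(b) Decidability follows from Theorem 1 and Proposition 1. For the lower bound, we use a standard consequence of the time hierarchy theorem and the simulation of Turing machines by counter machines [14, 15]. Given a deterministic counter machine and an integer $i$ in unary, it cannot be decided in elementary time whether the machine, started with zero counters, halts within $N_i$ steps. An instruction of such a machine either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

Build a program with one variable for each counter, a clock $z$, and the variables of $P_i$. Each instruction begins by running a copy of $P_i$, testing $a_i=z$ and assigning $z:=z+1$. The instruction itself is then simulated as follows.

- An increment of the counter $c$ is the assignment $c:=c+1$.
- A zero branch tests $c=0$.
- A nonzero branch runs another copy of $P_i$, tests $c=a_i+1$ and assigns $c:=c-1$.

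From the halting location, a restart transition sets the counters and the clock to zero and returns to the first instruction. This program has size polynomial in $i$ and the size of the machine.

After a restart, the clock allows at most $N_i$ instructions. The counters stay in $[0..N_i]$, so exactly the correct branch is available at each test. If the machine halts within $N_i$ steps, repeating its computation gives an infinite chain.

Conversely, property 1 and the clock test show that every run without a restart is finite. An infinite chain therefore contains two consecutive restarts. Between them it simulates a halting computation of at most $N_i$ steps.

Thus (C1) fails if and only if the machine halts within $N_i$ steps. Theorem 1 completes the proof. ∎
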